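# Counting Broadcasts in Event-Triggered Resource Allocation: Polylogarithmically Many per Topology Switch

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many broadcasts a resource allocation recursion of Mirror-EXTRA type needs when its gradient errors must stay below a summable tolerance. For one resource, smooth convex costs and a slowly decaying tolerance, the answer is one plus the number of topology switches, up to polylogarithmic factors. A local rule is designed in which the disagreement residual moves the transmitted value within the tolerance band. It has an $O(1/k)$ last-iterate rate under arbitrary switching among connected graphs, and it uses $O((S+\log K)\log^5K)$ broadcasts in $K$ iterations with $S$ switches. For strongly convex costs it converges linearly, and its broadcast count is polylogarithmic in the condition number. Lower bounds show that order $S$ broadcasts are unavoidable, that geometric tolerances and the standard static trigger can each force order $K$, and that two resources can force order $\sqrt K$ on a fixed graph.

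**Index Terms**—Broadcast complexity, event-triggered mechanism, hysteresis, resource allocation, switching graphs.

## I. Introduction

In distributed resource allocation, agents divide a fixed supply by comparing marginal costs with their neighbors. Economic dispatch is the standard example with a single resource. Center-free gradient methods [1] solve the problem on time-varying graphs at the rate $O(1/k)$ [2], and Mirror-EXTRA [3] adds an extrapolation step. In these methods every agent transmits at every iteration.

Event-triggered methods withhold a transmission while the last transmitted value is accurate enough. A static trigger for resource allocation is studied in [4]. Li, Shi, Qin and Wang [5] combine the Mirror-EXTRA recursion with a dynamic, residual-aware trigger for convex costs and switching graphs. Their analysis, like those of [6] and [7], rests on a summable bound for the triggering errors.

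The guarantees in [5]–[7] concern iterations, and the savings in communication are shown by simulation. A proved saving is given in [8] for a server–worker method, but the bound remains proportional to the number of iterations. Bisection on the price [9] needs only logarithmically many stages for one resource. However, each stage requires a network-wide aggregation, and the intermediate allocations are infeasible.

This paper keeps the recursion and the summable-error requirement of [5] and asks how few broadcasts they allow. The contributions are as follows.

1. For one resource, a local rule achieves the rate $O(1/k)$ with polylogarithmically many broadcasts per switch (Theorem 1). On a fixed graph the total is $O(\log^6K)$, compared with the $O(K)$ implied by the analyses above. To our knowledge, this is the first polylogarithmic bound for an event-triggered gradient recursion for resource allocation with general convex costs.
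2. For strongly convex costs with condition number $\kappa$, each switch and each halving of the error bound costs $O(\log^3(2\kappa))$ broadcasts (Theorem 2).
3. The dependence on switches is optimal up to logarithms (Theorem 3). The trigger of [5] and the standard static trigger can need linearly many broadcasts even on a fixed graph (Theorems 3 and 4). No polylogarithmic bound exists for two resources (Theorem 5).

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\Pi_I$ is the projection onto an interval $I$, and $x_+=\max\{x,0\}$. We write $u\lesssim v$ if $u\le Qv$, where $Q$ is bounded by a fixed polynomial in the number $n$ of agents.

## II. Preliminaries

Consider $n\ge2$ agents and the problem

$$
\min\ G(X)=\sum_{i=1}^n g_i(X_i)\qquad\text{s.t.}\qquad\sum_{i=1}^nX_i=\sum_{i=1}^nC_i,\tag{1}
$$

where $X_i,C_i\in\mathbb R^m$. Each $g_i$ is convex with an $l$-Lipschitz gradient, and a solution $X^*$ exists. At time $k$ the graph is undirected, unweighted and connected, with degrees at most $d\le n$. Its Laplacian $L_k$ satisfies $\|L_k\|\le2d$.

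Let $p_i(k)$ be the value last transmitted by agent $i$. The recursion of [5] is

$$
\begin{aligned}
r(k)&=(L_k\otimes I_m)p(k),\qquad Z(k)=Z(k-1)+r(k),\\
X(k+1)&=C-2hZ(k)+hZ(k-1).
\end{aligned}\tag{2}
$$

We start from $X(0)=C$ and set $Z(-1)=Z(-2)=r(-1)=0$. Every $X(k)$ is feasible, and

$$
X(k+1)-X(k)=-h\big(2r(k)-r(k-1)\big).\tag{3}
$$

Throughout, $h=1/(8dl)$. Smaller steps are covered by enlarging $l$.

A *tolerance* is a positive nonincreasing sequence $\alpha$ with $A=\sum_k\alpha(k)<\infty$. The sequence $p$ is *admissible* if

$$
\|p_i(k)-\nabla g_i(X_i(k))\|\le\alpha(k)\quad\text{for all }i,k.
$$

The trigger of [5] is admissible for a geometric tolerance determined by its design parameters [5, Lemma 2].

Agent $i$ *broadcasts* at time $k$ if $k=0$ or $p_i(k)\ne p_i(k-1)$. Let $N(K)$ be the total number of broadcasts up to time $K$. Let $S(K)$ be the number of $k\in[1,K]$ with $L_k\ne L_{k-1}$. As in [5], agents know the held values of their current neighbors. Resending these over new links would add at most $nS(K)$ broadcasts.

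**Lemma 1.** Let $W(k)=C-hZ(k-2)$ and $Y(k)=X(k)-4hr(k)$. Then $W(k)-X(k)=2hr(k-1)$ and

$$
W(k+1)=\frac{W(k)+X(k)}2,\qquad X(k+1)=\frac{W(k)+Y(k)}2.\tag{4}
$$

For every convex $F$, the quantity $V_F(k)=F(W(k))+F(X(k))$ satisfies

$$
V_F(k+1)-V_F(k)\le\tfrac12\big[F(Y(k))-F(X(k))\big].\tag{5}
$$

*Proof.* The identities follow by substitution in (2). Convexity applied to (4) gives (5). ∎

## III. Main Results

In this section $m=1$. Write $y_i(k)=g_i'(X_i(k))$, and let $y^*$ be the common value of the $g_i'(X_i^*)$. Define

$$
D(k)=\max_i|y_i(k)-y^*|,\qquad R(k)=\|W(k)-X^*\|_1+\|X(k)-X^*\|_1.
$$

Lemma 1 gives, for admissible $p$ and $k\ge1$,

$$
l\|W(k)-X(k)\|_\infty\le\tfrac12\big(D(k-1)+\alpha(k-1)\big).\tag{6}
$$

Time is divided into prescribed epochs $[t_j,t_{j+1})$, with $t_0=0$. In a given epoch put

$$
T=t_{j+1}-t_j,\qquad a=\alpha(t_{j+1})/3,\qquad\eta=a/T.
$$

Agent $i$ stores a filtered allocation $\xi_i$ and a sampled marginal cost $c_i$, and follows Table I.

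**TABLE I. Residual-corrected broadcast rule for agent $i$**

| Step | Description |
|---|---|
| Start | At $k=t_j$, set $\xi_i=X_i$, *sample* $c_i=g_i'(X_i)$, and set $p_i=c_i$. Perform steps 1–4 whenever $k$ and $k+1$ lie in the epoch. |
| 1 | Compute $X_i(k+1)$ by (2). Let $u_i(k)=X_i(k+1)-X_i(k)$ if this exceeds $\eta/l$ in absolute value, and $u_i(k)=0$ otherwise. Set $\xi_i(k+1)=\xi_i(k)+u_i(k)$. |
| 2 | If $\lvert g_i'(\xi_i(k+1))-c_i\rvert>a$, *sample* $c_i\leftarrow g_i'(\xi_i(k+1))$. |
| 3 | Set $p_i(k+1)=\Pi_{[c_i-a,\,c_i+a]}\big(p_i(k)+lu_i(k)\big)$. |
| 4 | Transmit $p_i(k+1)$ if it differs from $p_i(k)$. |

**Remark 1.** In [5] the residual adjusts the threshold. Here, through (3), it adjusts the transmitted value. Informally, an agent with a steep marginal cost can stay silent only if its inflow and outflow nearly cancel, and step 3 uses the tolerance to balance them. That step is the stop operator of hysteresis theory [10] with a moving band. Hysteresis was used against chattering in quantized consensus in [11].

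The first lemma holds for any admissible rule. Part (i) is the $\ell_1$ stability of monotone conservative maps [12]. Part (ii) is an inexact analogue of the maximum principle in [2], proved by a level-set iteration in the style of De Giorgi.

**Lemma 2.** For every switching signal and every admissible $p$:

(i) $R(k+1)\le R(k)+n\alpha(k)/(2l)$.

(ii) If all $g_i'(W_i(k_1))$ and $g_i'(X_i(k_1))$ are within $\sigma$ of $y^*$, then $D(k)\lesssim\sigma+\alpha(k_1)\log(k-k_1+2)$ for $k\ge k_1$.

(iii) $D(k_0+H)\lesssim lR(k_0)/H+\alpha(k_0)\log H$ for all integers $k_0\ge0$ and $H\ge2$.

*Proof.* Write $y-y^*\mathbf 1=\Theta(X-X^*)$, where $\Theta$ is diagonal with entries in $[0,l]$. Then

$$
Y-X^*=(I-4hL_k\Theta)(X-X^*)+4hL_k(y-p).
$$

The matrix $I-4hL_k\Theta$ is nonnegative with unit column sums. The last term has $\ell_1$ norm at most $n\alpha(k)/l$. Thus (5) gives (i).

Next fix a finite time window starting at $k_0$, and put $\varepsilon=\alpha(k_0)$ and $\bar y(k)=\max_iy_i(k)$. Let $\nu(x)$ count the times in the window with $\bar y(k)\ge x$. For $b\ge y^*$ and $w\ge8n^2\varepsilon$, define

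$$
\psi(y)=\Pi_{[0,w]}(y-b),\qquad F_i(x)=\int_{X_i^*}^x\psi(g_i'(s))\,ds,\qquad F(X)=\sum_iF_i(X_i).
$$

Each $F_i$ is convex, satisfies $0\le F_i(x)\le w|x-X_i^*|$, and vanishes where $g_i'\le b$. We claim that

$$
\nu(b+w)\le\frac{\nu(b-\varepsilon)}{16}+\frac{16n^2dl}{w^2}V_F(k_0).\tag{7}
$$

The point $Y_i$ is an average of $d$ points: $X_i-(p_i-p_j)/(2l)$ for each neighbor $j$, and copies of $X_i$. Orient each edge so that $\tau=(p_i-p_j)/2\ge0$. By convexity, $dl[F(Y)-F(X)]\le\sum_{\text{edges}}J_{ij}$, where

$$
\begin{aligned}
J_{ij}&=l\big[F_i(X_i-\tau/l)-F_i(X_i)+F_j(X_j+\tau/l)-F_j(X_j)\big]\\
&\le\int_0^\tau\big[\psi(y_j+s)-\psi(y_i-s)\big]\,ds.
\end{aligned}
$$

Put $v=y_i-y_j$, so that $|\tau-v/2|\le\varepsilon$. Three estimates follow.

- The integrand is at most $(2s-v)_+$. Hence $J_{ij}\le\varepsilon^2$.
- If $\bar y<b-\varepsilon$, then $y_j+\tau\le(y_i+y_j)/2+\varepsilon<b$. Hence $J_{ij}\le0$.
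- If $z=|\psi(y_i)-\psi(y_j)|\ge4\varepsilon$, then $|v|\ge z$ and $v\ge-2\varepsilon$ force $v\ge z$ and $\tau\ge z/4$. The integrand is at most $-z/2$ on $[0,z/4]$. Hence $J_{ij}\le\varepsilon^2-z^2/8$.

Feasibility gives $X_i\le X_i^*$ for some $i$, so $\min_iy_i\le b$. If $\bar y\ge b+w$, connectivity therefore provides an edge with $z\ge w/n$. By (5),

$$
2dl\big[V_F(k+1)-V_F(k)\big]\le\frac{n^2\varepsilon^2}{2}\,1_{\{\bar y(k)\ge b-\varepsilon\}}-\frac{w^2}{8n^2}\,1_{\{\bar y(k)\ge b+w\}}.
$$

Summing over the window proves (7). The same argument applies to $\min_iy_i$ after a change of sign.

For (ii), use the window $[k_1,k]$, the width $w=8n^2\alpha(k_1)$ and the levels $b_j=y^*+\sigma+2jw$. With $b=b_j+w$ we have $V_F(k_1)=0$, so $\nu(b_{j+1})\le\nu(b_j)/16$. Thus $\nu(b_j)=0$ once $16^j>k-k_1+1$. Together with the bound for the minimum, this proves (ii).

For (iii), use the window $[k_0,k_0+H)$ with

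$$
b=y^*,\qquad w=\max\{8n^2\varepsilon,\ 256n^2dlR(k_0)/H\}.
$$

Since $V_F(k_0)\le wR(k_0)$, (7) gives $\nu(y^*+w)\le H/8$. Hence $D\ge w$ at no more than $H/4$ times of the window, and $D<w$ at two consecutive times $k_1-1,k_1$. By (6), part (ii) applies at $k_1$ with $\sigma=2w$. ∎

**Lemma 3.** The rule of Table I is admissible. Within an epoch:

(i) $\Delta_i(k):=p_i(k+1)-p_i(k)$ lies between $0$ and $lu_i(k)$.

(ii) If agent $i$ samples $M_i$ times in an interval, then the total variation of $p_i$ on that interval is at least $(M_i-2)a$.

*Proof.* Drop the index $i$ and put $\tilde y(k)=g'(\xi(k))$. We have $|p-c|\le a$, $|c-\tilde y|\le a$ and $|\tilde y-y|\le T\eta=a$. This proves admissibility.

Claim (i) is clear at steps without a sample. Let $k_0<k_1$ be consecutive sampling times, with samples $c,c'$. Put $o=p(k_0)-c$ and $o'=p(k_1)-c'$, both in $[-a,a]$. By symmetry assume $c'>c+a$. For $k_0\le k<k_1$ we have $\tilde y(k)\le c+a$, and therefore

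$$
l\big(\xi(k_1)-\xi(k)\big)\ge c'-\tilde y(k)>0.
$$

In particular $u(k_1-1)>0$.

Let $k$ be the last time in $[k_0,k_1)$ with $p(k)=c+a$, or $k=k_0$ if there is none. The projection does not lower its argument at times strictly between $k$ and $k_1$. Hence

$$
q:=p(k_1-1)+lu(k_1-1)\ge p(k)+c'-\tilde y(k)\ge c'+\min\{0,o\}.
$$

Thus $p(k_1)=\min\{q,c'+a\}$. This lies between $p(k_1-1)$ and $q$, which proves (i).

It also follows that $\min\{0,o'\}\ge\min\{0,o\}$, that is, $o'-o\ge|o'|-|o|$. Therefore

$$
|p(k_1)-p(k_0)|\ge a+|o'|-|o|.
$$

Summing over consecutive samples gives (ii). ∎

The next lemma is the main estimate. Between samples, the transmitted values approximately follow a projected gradient method for the Laplacian energy on a box. Its rate does not depend on the costs. We bound that rate by an error bound [13] and the path length by the Łojasiewicz argument [14].

**Lemma 4.** Let $[s,t]$ lie in one epoch. Suppose that $L_k=L$ and $D(k)\le Pa$ on $[s,t]$, where $P\ge1$. Then the number of broadcasts in $[s,t]$ is $\lesssim P^2\log(2PT)$.

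*Proof.* Times $s$ and $s+1$ contribute at most $2n$ broadcasts. Consider the steps $k\to k+1$ with $s<k<t$.

*Energy decrease.* By (3),

$$
l\big(X(k+1)-X(k)\big)=-\frac1{8d}L\big(p(k)+\Delta(k-1)\big).\tag{8}
$$

By Lemma 3(i), the inner product of (8) with $\Delta(k)$ is at least $\|\Delta(k)\|^2$. With $E(p)=\frac12p^TLp$ and $\|L\|\le2d$, this gives

$$
E(p(k+1))-E(p(k))\le-6d\|\Delta(k)\|^2+d\|\Delta(k-1)\|^2.
$$

Thus $\Psi(k)=E(p(k))/d+2\|\Delta(k-1)\|^2$ satisfies

$$
\delta_k:=\Psi(k)-\Psi(k+1)\ge4\|\Delta(k)\|^2+\|\Delta(k-1)\|^2.\tag{9}
$$

Since $|p_i-y^*|\le(P+3)a$, we have $\Psi_0:=\Psi(s+1)\lesssim P^2a^2$.

Call step $k$ a *sampling step* if some agent samples at time $k+1$. Call any other step *large* if $\|\Delta(k)\|_\infty>\eta$, and *small* otherwise. Let $M$ be the number of sampling steps. They divide the other steps into at most $M+1$ runs. During each run the box $\mathcal B=\prod_i[c_i-a,c_i+a]$ is fixed.

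*Error bound.* Fix a run, and put $E^*=\min_{\mathcal B}E$ and $\Gamma(k)=\Psi(k)-E^*/d\ge0$. At a large step write $p^+=p(k+1)$ and $e=E(p^+)-E^*$.

Choose a minimizer $q\in\mathcal B$. If all entries of $p^+-q$ have the same strict sign, translate $q$ along $\mathbf 1$ toward $p^+$ until one entry vanishes. This keeps $q$ in $\mathcal B$ and preserves $E(q)$. We may thus assume that $p^+-q$ has a nonnegative entry and a nonpositive entry. Cauchy–Schwarz along a path and the optimality of $q$ give

$$
\|p^+-q\|_\infty^2\le n(p^+-q)^TL(p^+-q)\le2ne.
$$

Let $\zeta=lu(k)-l(X(k+1)-X(k))$, so that $\|\zeta\|_\infty\le\eta$. By (8),

$$
p(k)+lu(k)-p^+=v-\frac{Lp^+}{8d},\qquad v:=\zeta-\Delta(k)+\frac{L(\Delta(k)-\Delta(k-1))}{8d}.
$$

The step is large, so (9) gives $\|v\|\lesssim\sqrt{\delta_k}$. Convexity and the projection inequality now yield

$$
e\le\langle Lp^+,p^+-q\rangle\le8d\langle v,p^+-q\rangle\lesssim\sqrt{\delta_ke}.
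$$

Hence $e\lesssim\delta_k$. Since $\Gamma(k)=\delta_k+e/d+2\|\Delta(k)\|^2$, there is $Q$ with $1\le Q\lesssim1$ such that

$$
\eta^2\le\delta_k\le\Gamma(k)\le Q\delta_k\quad\text{at every large step.}\tag{10}
$$

Each large step multiplies $\Gamma$ by at most $1-1/Q$, and $\Gamma$ never increases during a run. A run therefore contains $\lesssim\log(2PT)$ large steps.

*Number of samples.* At a large step, (9) and (10) give

$$
\|\Delta(k)\|\le\frac{\sqrt{\delta_k}}2\le\frac{\sqrt Q\,\delta_k}{2\sqrt{\Gamma(k)}}\le\sqrt Q\Big(\sqrt{\Gamma(k)}-\sqrt{\Gamma(k+1)}\Big).
$$

The large steps of a run thus have total length at most $(Q\sum_{\text{run}}\delta_k)^{1/2}$. A sampling step has length at most $\sqrt{\delta_k}$. All small steps together move each coordinate by at most $T\eta=a$. Some agent samples at least $M/n$ times, so Lemma 3(ii) and Cauchy–Schwarz give

$$
(M/n-2)a\le a+\sqrt{Q(2M+1)\Psi_0}.
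$$

Hence $M\lesssim P^2$, and there are $\lesssim P^2\log(2PT)$ sampling or large steps.

*Small steps.* If agent $i$ broadcasts at a small step, then $l|u_i(k)|>\eta\ge|\Delta_i(k)|$. So $p_i$ lands on an endpoint of its band. A second broadcast in the same block of consecutive small steps would have to reach the other endpoint, which is impossible because $2a>\eta$. Each such block therefore contains at most $n$ broadcasts, as does each sampling or large step. ∎

**Theorem 1.** Let $m=1$ and $B=1+l\|C-X^*\|_1$. Run Table I with

$$
t_j=2^j-1,\qquad\alpha(k)=\frac{\alpha_0}{(k+k_*)\log^2(k+k_*)},
$$

where $\alpha_0>0$ and $k_*\ge2$. For every switching signal, $X(k)$ converges to a solution of (1), and

$$
D(k)\lesssim\frac B{k+1},\qquad G(X(k))-G(X^*)\lesssim\frac{B^2}{l(k+1)}.
$$

For every $K\ge2$,

$$
N(K)\lesssim B^2\big(S(K)+\log K\big)\log^4K\,\log(BK).
$$

Here the constants may also depend on $\alpha_0$ and $k_*$.

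*Proof.* Lemma 2(i) gives $lR(k)\lesssim B$. For $k\ge3$, apply Lemma 2(iii) with $k_0=\lfloor k/2\rfloor$ and $H=k-k_0$. For $k\le2$, use $D\le lR$. This proves the bound on $D$. Convexity and feasibility give

$$
G(X(k))-G(X^*)\le\sum_i(y_i(k)-y^*)(X_i(k)-X_i^*)\le D(k)R(k).
$$

The bounded sequence $X(k)$ has a cluster point $\bar X$. It is feasible and has equal marginal costs, so it is optimal. Define $R$ with $\bar X$ in place of $X^*$. By (6), $\liminf R(k)=0$. Lemma 2(i) and the summability of $\alpha$ then give $R(k)\to0$.

Finally, cut $[0,K]$ at the switches and at the epoch boundaries. This produces at most $S(K)+\log_2(K+1)+1$ intervals. In epoch $j$ we have $D(k)\lesssim B2^{-j}$ and $1/a\lesssim2^j(j+1)^2$. Lemma 4 therefore applies to each interval with $P\lesssim B\log^2K$ and $T\le K+1$. ∎

**Remark 2.** The rule uses only $h$, $l$, the tolerance and the iteration counter. It needs no knowledge of $B$ or of the switching times. The costs need not be twice differentiable, and the solution set may be unbounded.

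**Theorem 2.** Let $m=1$, let each $g_i$ be $\mu$-strongly convex, and put $\kappa=l/\mu$. There is $Q_n\ge3$, polynomial in $n$, with the following property. For any integer $T\ge Q_n\kappa$, run Table I with $t_j=jT$ and $\alpha(k)=\alpha_02^{-k/T}$. Put $P=D(0)/\alpha_0+\log T$. Then, for every switching signal,

$$
\mu\|X(k)-X^*\|_\infty\le D(k)\lesssim P\alpha_02^{-k/T},
$$

$$
N(K)\lesssim P^2\log(2PT)\,\big(1+S(K)+K/T\big).
$$

*Proof.* The first inequality is strong convexity. Put $\rho(k)=D(k)/\alpha(k)$. Since $W(0)=X(0)$, Lemma 2(ii) gives $\rho(k)\lesssim P$ for $k\le T$.

For $k>T$ put $k_0=k-T$. By strong convexity and (6),

$$
lR(k_0)\le2n\kappa D(k_0)+\tfrac n2\big(D(k_0-1)+\alpha(k_0-1)\big).
$$

Since $\alpha(k_0-1)\le4\alpha(k)$, Lemma 2(iii) gives

$$
\rho(k)\le\frac{Q'\kappa}T\max\{\rho(k_0),\rho(k_0-1)\}+Q'\log T
$$

with $Q'\lesssim1$. Take $Q_n\ge2Q'$. Induction yields $\rho(k)\lesssim P$ for all $k$.

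Within each epoch $a\ge\alpha(k)/6$. Cutting $[0,K]$ as in Theorem 1 and applying Lemma 4 proves the count. ∎

For $T=\lceil Q_n\kappa\rceil$ and $D(0)\lesssim\alpha_0$, each switch and each halving of the error bound thus costs $\lesssim\log^3(2\kappa)$ broadcasts.

## IV. Examples and Lower Bounds

The examples below are analyzed exactly. All use $h=1/16$, with $(d,l)=(2,1)$ for three agents and $(d,l)=(1,2)$ for two. Theorems 3 and 5 cover every admissible sequence, including one chosen centrally with knowledge of all costs and future graphs.

**Theorem 3.** Let $n=3$ and $m=1$.

(i) For every tolerance there is an instance such that, for every switching signal between the paths 2–1–3 and 1–3–2, every admissible sequence has $N(K+2)\ge S(K)/3$ for all $K$.

(ii) If $\alpha(k)=o(k^{-3})$, there is an instance on the fixed path 1–3–2 for which every admissible sequence has $N(K)\ge K/2-O(1)$. In particular, this applies to the trigger of [5].

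*Proof.* Choose a tolerance $\bar\alpha\ge\alpha$ with $\bar\alpha(k+1)\ge0.96\,\bar\alpha(k)$, for example $\bar\alpha(k)=\max_{j\le k}0.96^{k-j}\alpha(j)$. Put $x_k=100\sum_{j\ge k}\bar\alpha(j)$.

Let $\omega$ interpolate the values $\omega(x_k)=100\bar\alpha(k)$ linearly, vanish on $(-\infty,0]$, and have slope $1$ beyond $x_0$. Its slope on $[x_{k+1},x_k]$ is $1-\bar\alpha(k+1)/\bar\alpha(k)\in[0,1]$. Take

$$
g_1'=\omega,\qquad g_2(x)=x^2/2,\qquad g_3=0,\qquad C=(x_0,0,0).
$$

The point $(0,0,x_0)$ is optimal. We prove by induction that

$$
W_1(k),\,X_1(k)\ge x_k,\qquad W_2(k)\ge-11\bar\alpha(k),\qquad X_2(k)\ge-10\bar\alpha(k).
$$

These bounds hold at $k=0$. Suppose that they hold at $k$. Since $y_1,y_3\ge0$, we have $r_2\le X_2+2\bar\alpha(k)$ and $r_1\le2\omega(X_1)+14\bar\alpha(k)$. The function $x-\omega(x)/2$ is increasing, so

$$
Y_2(k)\ge-8\bar\alpha(k),\qquad Y_1(k)\ge x_k-53.5\,\bar\alpha(k)\ge x_{k+1}.
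$$

Now (4) gives the bounds at $k+1$, because $10.5\le11\cdot0.96$ and $9.5\le10\cdot0.96$. Consequently,

$$
p_1(k)-p_3(k)\ge98\bar\alpha(k)\quad\text{for all }k.\tag{11}
$$

For (i), suppose that the graph switches at time $k$ and nobody broadcasts at $k$, $k+1$ or $k+2$. Put $\rho=r_2(k)$ and $\rho'=r_2(k-1)$. By (11), $|\rho-\rho'|\ge98\alpha(k)$. At these three times $X_2$ is within $\alpha(k)$ of the constant $p_2$. Thus (3) gives

$$
|2\rho-\rho'|\le32\alpha(k),\qquad|2r_2(k+1)-\rho|\le32\alpha(k).
$$

Since $r_2(k+1)\in\{\rho,\rho'\}$, it follows that $|\rho-\rho'|\le64\alpha(k)$, a contradiction. Every switch is therefore accompanied by a broadcast at one of three consecutive times, which proves (i).

For (ii), choose instead $\bar\alpha(k)=c(k+50)^{-2}\ge\alpha(k)$. Then $\omega$ has slope at least $1/(k+51)$ on $[x_{k+1},\infty)$. If nobody broadcasts at $k$ or $k+1$, then (3) and (11) give $X_1(k)-X_1(k+1)\ge6\bar\alpha(k)$. Hence

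$$
\frac{6\bar\alpha(k)}{k+51}\le y_1(k)-y_1(k+1)\le2\alpha(k),
$$

which fails for all large $k$. ∎

A slowly decaying tolerance alone is not enough. The *static trigger* sets $p_i(0)=y_i(0)$, and afterwards sets $p_i(k)=y_i(k)$ exactly when $|y_i(k)-p_i(k-1)|>\alpha(k)$.

**Theorem 4.** Suppose that $\alpha(k+1)\ge(1-10^{-6})\alpha(k)$ for all $k$, as holds in Theorem 1 for large $k_*$. There is a two-agent scalar instance on a fixed graph for which the static trigger has $N(K)\ge K/850$.

*Proof.* Take $g_1(x)=16x^2/17$ and $g_2=0$, and choose $C$ so that $y_1(0)=\alpha(0)/2$. Then $p_2\equiv0$. Put $\gamma=2/17$ and $p_1(-1)=0$.

We maintain the following invariant at each broadcast time $t$ of agent 1. After scaling so that $\alpha(t)=1$, and possibly changing sign,

$$
p_1(t)=x\in[0.01,0.993],\qquad p_1(t-1)=-z\le0,\qquad x+(1-\gamma)z\le1.001.
$$

It holds at $t=0$. By (3), up to the next broadcast,

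$$
x-y_1(t+j)=\gamma z+(j+1)\gamma x,\qquad j\ge1.
$$

The next broadcast therefore occurs at $t'=t+j$ with $2\le j\le850$, and $\alpha(t')\ge0.999$. Write $p_1(t')=-x'$. The tests at $t'$ and $t'-1$ give

$$
x+x'>0.999,\qquad x'+(1-\gamma)x\le\alpha(t'-1)\le1.001\,\alpha(t').
$$

The second inequality implies $x'\le0.993\,\alpha(t')$.

If $x\le0.98$, the first inequality gives $x'>0.01$. If $x>0.98$, then $z<0.024$ and $\gamma z+8\gamma x<0.999$. In that case $j\ge8$, so $x'\ge(9\gamma-1)x>0.01$. The invariant thus holds at $t'$. ∎

**Theorem 5.** Let $n=m=2$, with the graph a single edge. There is an absolute constant $c>0$ with the following property. For every tolerance and all large $K$, some instance with $l=2$ and $\|C-X^*\|_1\le205A$ forces $N(K)\ge c\sqrt K$ for every admissible sequence.

*Proof.* The allocation will have to follow a parabola, whereas it moves along a straight line between broadcasts.

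Put $U=100A$ and $\beta=5U/K$. Define $H$ and $\phi$ by

$$
H(0)=\phi(0)=0,\qquad H'=\Pi_{[-\beta,\beta]},\qquad\phi'(u)=\tfrac1{20}\Pi_{[-2,2]}(u/U).
$$

Take $g_2=0$ and

$$
g_1(u,v)=H(v-\phi(u))+2\beta\phi(u)=\max_{|s|\le\beta}\Big\{sv-\frac{s^2}2+(2\beta-s)\phi(u)\Big\}.
$$

The second expression shows that $g_1$ is convex. Its gradient is $((2\beta-s)\phi'(u),s)$, where $s=H'(v-\phi(u))$. This gradient is Lipschitz with constant at most $1.01+3\beta/(20U)\le2$. Take $C_1=-C_2=(U,\phi(U))$, so that $X^*=0$ is optimal.

Write $X_1(k)=(u_k,v_k)$, $s_k=H'(v_k-\phi(u_k))$ and $r_1=(q^u,q^v)$. Then $\|r_1(k)-\nabla g_1(X_1(k))\|\le2\alpha(k)$. By (3),

$$
\sum_{k<K}|u_{k+1}-u_k|\le3h(0.3\beta K+2A)\le U/3.
$$

Hence, for $k\le K$, we have $\phi(u_k)=u_k^2/(40U)$ and $\phi'(u_k)\in[1/30,1/15]$. The total variation of $\phi(u_k)$ on $[0,K]$ is at most $U/45$. For $K/2\le k\le K$,

$$
\alpha(k)\le\frac A{k+1}\le\frac U{50K},\qquad q^u(k)\ge\frac\beta{30}-2\alpha(k)\ge\frac U{8K}.\tag{12}
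$$

Let $w_k$ be the second coordinate of $W_1(k)$, and put $\Lambda_k=|w_k-\phi(u_k)|+|v_k-\phi(u_k)|$. Then $\Lambda_0=0$. Using (4) and the identity $|z-4hH'(z)|=|z|-4h|H'(z)|$, we obtain

$$
\Lambda_{k+1}\le\Lambda_k-2h|s_k|+4h\alpha(k)+2|\phi(u_{k+1})-\phi(u_k)|.
$$

Summing gives $\sum_{k<K}|s_k|\le2A+16U/45\le U/2$. Thus $|s_k|>\beta/2$ for at most $K/5$ times $k<K$.

Put $\tau=\lceil230\sqrt K\rceil$, and consider a block $[k,k+2\tau]\subset[K/2,K)$ without broadcasts. On this block $r_1$ is constant, $X_1$ moves by $-hr_1$ per step, and $|s_j-q^v|\le U/(25K)$.

Suppose that $|s_j|\le\beta/2$ somewhere in the block. Then $|s_j|<\beta$ throughout it, so $s_j=v_j-u_j^2/(40U)$. Consequently,

$$
\frac{(\tau hq^u)^2}{20U}=|s_k-2s_{k+\tau}+s_{k+2\tau}|\le\frac{4U}{25K}.
$$

With (12) this gives $\tau\le229\sqrt K$, a contradiction.

Every block without broadcasts therefore has $|s_j|>\beta/2$ throughout. Packing $[K/2,K)$ with disjoint blocks gives

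$$
N(K)\ge\frac{0.3K-1}{2\tau+1}-1.\qquad∎
$$

**Remark 3.** For a fixed tolerance, these instances have bounded $B$. The uniform bound of Theorem 1 therefore cannot extend to $m\ge2$. All lower bounds in this section concern recursion (2), not arbitrary allocation algorithms.

## V. Conclusion

For one resource and the tolerance of Theorem 1, the worst-case number of broadcasts needed by recursion (2) is $1+S(K)$, up to factors polylogarithmic in $K$ and polynomial in $n$ and $B$. A local rule attains this count with feasible iterates and an $O(1/k)$ rate, whereas geometric tolerances and the static trigger can require linearly many broadcasts. The polynomial factors in $n$ were not optimized, and the rule has not been tested numerically. Whether a local rule can match the $\sqrt K$ lower bound for several resources remains open.
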